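\documentclass{article}
\usepackage{a4,amssymb,amsmath}

\def\eins{\mbox{1\hskip-0.24em l}}
\def\T{^{\sf T}}
\def\mT{^{\sf -T}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cc}{{\bf c}}
\newcommand{\vv}{{\bf v}}
\newcommand{\yy}{{\bf y}}
\newcommand{\pp}{{\bf p}}
\newcommand{\zz}{{\bf z}}
\newcommand{\diag}{\mbox{diag}}
\newcommand{\qed}{\qquad\mbox{$\square$}}

\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corol}{Corollary}[section]

\begin{document}
\title{A Short Convergence Proof for Variable-Stepsize\\
Implicit Peer Triplets in Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Lang and Schmitt
[arXiv:2404.13716] for implicit Peer triplets with variable stepsizes,
including its super-convergence part. The setting is theirs: the control is
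eliminated, the solution is smooth, the Lipschitz constants and the time
horizon obey a smallness condition, and the triplet has local order $r\ge2$
and is zero-stable in one fixed norm for stepsize ratios from a compact
interval. We describe the state and adjoint schemes by one block bidiagonal
matrix and its transpose, and Picard iteration gives order $r-1$. The
components of the leading local errors which would accumulate form a
telescoping sum. Hence, if the parasitic modes are strictly damped, the order
is $r$ on all sufficiently fine grids with ratios from that interval. The
restriction to smoothly varying stepsizes, required so far for most of the
triplets, is not needed. We also correct two details of the original
statement, a factor in the smallness condition and a term caused by
non-diagonal boundary methods, and show by examples that it fails without
these corrections.
\end{abstract}

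\noindent{\bf Key words.} Peer two-step methods, optimal control, discrete
adjoints, variable stepsizes, super-convergence

\section{Introduction}
In a series of recent papers \cite{LS22a,LS22b,LS24,LS}, Lang and Schmitt have
designed implicit Peer two-step methods for the optimal control problem
\begin{align}
\mbox{minimize }\ &C\big(y(T)\big)\\
\mbox{subject to }\ &y'(t)=f\big(y(t),u(t)\big),\quad u(t)\in U_{ad},\quad
y(0)=y_0,
\end{align}
where $y(t)\in\R^m$ and $U_{ad}\subset\R^d$ is closed and convex. The problem
is discretized first and optimized afterwards, so the scheme for the state
dictates the scheme for the adjoint. A {\em Peer triplet} uses one $s$-stage
standard method in the inner time steps and two special methods in the first
and the last step.
\par
The main result of \cite{LS} is a localized bound for the global error on
variable grids, which is proved in two stages.\footnote{Numbers and statements
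quoted from \cite{LS} refer to the arXiv version of April 2024. We have not
compared it with the journal version.} Theorem~6.1 there gives order $r-1$ for
triplets of local order $r$. Its proof inverts a $2\times2$ block operator for
the coupled errors and applies Banach's theorem with two different weighted
norms. Lemma~6.1 then raises the order to $r=s-1$. It uses closed formulas for
the leading error terms \cite[Lemma~5.1]{LS}, which rest on a structure theory
for the coefficient matrices \cite[Lemma~3.1, Corollary~3.1]{LS}. It also
separates two classes of methods. One class is covered on general grids, the
other only on smooth grids with stepsize ratios $\sigma_n=1+O(h_n)$. Three of
the four triplets in \cite{LS} belong to the second class. The later paper
\cite{LS25} relies on this analysis and keeps the distinction, and \cite{LS26}
adapts the analysis to stiff semi-linear problems. A similar smoothness
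condition appears for IMEX Peer methods in \cite{SLW}. We do not know of a
different proof of the result in \cite{LS}.
\par
Our proof covers both stages and is based on two observations. First, the
state scheme is governed by a block bidiagonal matrix $L$ and the adjoint
scheme by $L\T$. An entrywise estimate of $L^{-1}$ therefore serves for both,
and one may run the usual Picard iteration in the maximum norm. The coupled
block inverse and the adjoint norm drop out. Second, the part of the leading
local error which is not damped is a constant multiple of $h_n^r-h_{n-1}^r$.
This follows directly from preconsistency and the super-convergence condition
for constant stepsizes. Smooth grids are needed only if one takes absolute
values before summing these differences. We sum first. This removes the closed
formulas, the structure theory and the case distinction from the proof, and it
gives order $r$ on general grids for both classes.
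\par
Several ingredients are not new. The use of a contraction argument and the
splitting of long matrix products into a rank-one part and a decaying part are
taken from \cite{LS22b,LS}. Our fixed point map is a variant of the
forward-backward sweep, see \cite{MMH}. Measuring local errors by their partial
sums goes back to Spijker \cite{Sp} and, for multi-value methods, to Skeel
\cite{Sk}. Cancellation of local errors on irregular grids is known as
supra-convergence \cite{KMSWW}.
\par
The original theorem is not correct to the letter, and our statement deviates
from it in two details. A factor $T$ is misplaced in its smallness condition,
which matters only for $T\to0$. Moreover, boundary methods with non-diagonal
weight matrices cause an additional term of order $r$, which changes none of
the convergence orders. We give counterexamples for both points.
\par
As in \cite{LS}, we assume that the first-order optimality system has a local
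solution and that near this solution the Hamiltonian $p\T f(y,u)$ has a locally
unique minimizer $u(y,p)\in U_{ad}$, see \cite{Hager}. With
$g(y,p):=f(y,u(y,p))$ and $\phi(y,p):=-\nabla_yf(y,u(y,p))\T p$, state and
adjoint solve the boundary value problem
\begin{align}\label{RWP}
y'=g(y,p),\quad y(0)=y_0,\qquad
p'=\phi(y,p),\quad p(T)=\nabla_yC\big(y(T)\big)\T.
\end{align}
\par
Chapter~\ref{sec:peer} describes the discrete problem. The proof consists of
the telescoping lemma in Chapter~\ref{sec:cons}, the estimate of $L^{-1}$ in
Chapter~\ref{sec:stab} and the fixed point argument in Chapter~\ref{sec:conv}.
It uses no results other than the theorems of Taylor and Banach.
Chapter~\ref{sec:comp} compares our statement with the original one, and
Chapter~\ref{sec:sum} is a summary.

\section{Peer triplets on variable grids}\label{sec:peer}
Let $0=t_0<\ldots<t_{N+1}=T$, $N\ge1$, be a grid with stepsizes
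$h_n=t_{n+1}-t_n$ and $H=\max_nh_n$. We fix $0<\underline\sigma<1<\bar\sigma$
and consider only {\em admissible} grids, where all ratios
$\sigma_n=h_n/h_{n-1}$ lie in $[\underline\sigma,\bar\sigma]$. The stages
$Y_n=(Y_{ni})_{i=1}^s$ and $P_n=(P_{ni})_{i=1}^s$ approximate $y$ and $p$ at the
points $t_{ni}=t_n+c_ih_n$, with fixed nodes $c_i\ge0$. Powers of the vector
$\cc=(c_i)$ are taken by components, $\eins$ is the vector of ones, and
coefficient matrices act on stages as Kronecker products with $I_m$.
\par
The discrete boundary value problem \cite[(19)--(23)]{LS} is
\begin{align}
A_nY_n&=B_nY_{n-1}+h_nK_nG(Y_n,P_n),\label{dY}\\
A_n\T P_n&=B_{n+1}\T P_{n+1}-h_n\Phi(Y_n,K_n\T P_n),\qquad 0\le n\le N,
\label{dP}
\end{align}
where $G$ and $\Phi$ apply $g$ and $\phi$ to each stage. The boundary
conditions are included, with vectors $a,w\in\R^s$, by setting
\[
B_0:=a,\quad Y_{-1}:=y_0,\qquad
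B_{N+1}:=w\T,\quad P_{N+1}:=\nabla_yC(w\T Y_N)\T.
\]
All $A_n\in\R^{s\times s}$ are nonsingular. For $1\le n<N$ we have $A_n=A$ and
$K_n=K$ with a diagonal matrix $K$, while $A_0,K_0,A_N,K_N$ are fixed matrices
which may be full. Finally, $B_n=B(\sigma_n)$ for $1\le n\le N$, with a matrix
function that is bounded on $[\underline\sigma,\bar\sigma]$.
\par
The argument $K_n\T P_n$ in \eqref{dP} needs a comment. A positive factor in
$p$ does not move the minimizer of the Hamiltonian, hence
\begin{align}\label{hom}
\phi(y,\kappa p)=\kappa\,\phi(y,p).
\end{align}
For weights $\kappa\le0$ this identity defines the left-hand side, which means
that the control is still $u(y,p)$. The local errors in \cite{LS} are computed
with this reading. We collect the column sums of $K_n$ in
$D_n:=\diag(K_n\T\eins)$. For diagonal $K_n$ we have $D_n=K_n$.

\section{Consistency}\label{sec:cons}
\subsection{Order conditions}
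For a function $v$ we write $\vv_n=(v(t_{ni}))_{i=1}^s$ and
$\vv_n'=(v'(t_{ni}))_{i=1}^s$, $0\le n\le N$, and we put $\vv_{-1}=v(0)$,
$\vv_{N+1}=v(T)$. The residuals of the two schemes are
\begin{align}\label{res}
\begin{array}{rl}
\rho_n(v)&:=A_n\vv_n-B_n\vv_{n-1}-h_nK_n\vv_n',\\[1mm]
\rho_n^\dagger(v)&:=A_n\T\vv_n-B_{n+1}\T\vv_{n+1}+h_nK_n\T\vv_n',
\qquad 0\le n\le N.
\end{array}
\end{align}
Let $r\ge2$. We state the order conditions as exactness for polynomials $v$.
\begin{itemize}
\item[(O1)] On every admissible grid, $\rho_n(v)=\rho_n^\dagger(v)=0$ for
$0\le n\le N$ and $w\T\vv_N=v(T)$ if $\deg v<r$. Moreover, $\eins\T A\eins=1$.
\item[(O2)] $K_n\T\vv_n=D_n\vv_n$ for $n=0,N$ if $\deg v<r-1$.
\item[(O3)] On {\em uniform} grids,
$\eins\T\rho_n(v)=\eins\T\rho_n^\dagger(v)=0$ for $1\le n<N$ if $\deg v=r$.
\end{itemize}
Written for the monomials $((t-t_n)/h_n)^j$, (O1) consists of the equations
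(26), (27), (36), (46)--(49) and (51) of \cite{LS}. The theorem there allows
$r=2$ and $r=3$. Condition (O2) is trivial for $r=2$, and for $r=3$ it is the
one-leg condition \cite[(33)]{LS}. Condition (O3) is the super-convergence
condition for $\sigma=1$, which is assumed in both parts of
\cite[Lemma~6.1]{LS}. Taking $v=1$ in (O1) gives preconsistency,
\begin{align}\label{pre}
B(\sigma)\eins=A\eins=A_N\eins,\quad
\eins\T B(\sigma)=\eins\T A=\eins\T A_0,\quad
a=A_0\eins,\quad w=A_N\T\eins.
\end{align}

\subsection{Local errors and their sums}
We fix a norm $\|\cdot\|$ on $\R^m$. For stage vectors and grid vectors,
$\|\cdot\|$ is its maximum over all stages and steps. Let
$c^\ast=\max\{1,c_1,\ldots,c_s\}$ and let the intervals
$\pi_n=[t_n,t_n+c^\ast h_n]$ lie in a fixed interval $[0,T^\ast]$ on which
$(y,p)$ solves the differential equations in \eqref{RWP}. With
$\pi_{-1}=\pi_{N+1}=\emptyset$, we denote by $\|v\|_{[n]}$ the maximum of
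$\|v(t)\|$ over $\pi_{n-1}\cup\pi_n\cup\pi_{n+1}$. The two localized error
measures of \cite{LS} are
\[
\delta_1(v):=\max_nh_n^{r-1}\|v^{(r)}\|_{[n]},\qquad
\delta_2(v):=\max_nh_n^{r}\max\big\{\|v^{(r)}\|_{[n]},\|v^{(r+1)}\|_{[n]}\big\}.
\]
Constants in $O$-terms never depend on the grid, the step indices or $v$.
\par
The set $\pi_{n-1}\cup\pi_n\cup\pi_{n+1}$ is an interval of length $O(h_n)$. So
if $\tilde v$ is obtained from $v\in C^k$ by subtracting its Taylor polynomial
of degree $k-1$ at $t_n$, then
\begin{align}\label{taylor}
h_n^j\|\tilde v^{(j)}\|_{[n]}=O\big(h_n^k\|v^{(k)}\|_{[n]}\big),\quad
0\le j\le k.
\end{align}
With $k=r$ and (O1) this yields
\begin{align}\label{loc}
\|\rho_n(v)\|+\|\rho_n^\dagger(v)\|=O\big(h_n^r\|v^{(r)}\|_{[n]}\big),\qquad
w\T\vv_N-v(T)=O\big(h_N^r\|v^{(r)}\|_{[N]}\big).
\end{align}
The next lemma is the key step. It shows that no order is lost when the stage
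sums of the residuals are added over any range of time steps.
\begin{lemma}\label{Ltele}
Let (O1) and (O3) hold and let $v\in C^{r+1}[0,T^\ast]$. Then, on every
admissible grid and for all $0\le k\le l\le N$,
\[
\sum_{n=k}^l\eins\T\rho_n(v)=O\big(\delta_2(v)\big),\qquad
\sum_{n=k}^l\eins\T\rho_n^\dagger(v)=O\big(\delta_2(v)\big).
\]
\end{lemma}
{\bf Proof:}
The terms with $n=0,N$ are covered by \eqref{loc}, so let $1\le n<N$. By
\eqref{pre} we may replace $B_n$ and $B_{n+1}$ by $A$ in $\eins\T\rho_n$ and
$\eins\T\rho_n^\dagger$. Thus
\begin{align*}
\eins\T\rho_n\big((t-t_n)^r\big)
&=h_n^r\,\eins\T\big(A\cc^r-rK\cc^{r-1}\big)
 -h_{n-1}^r\,\eins\T A(\cc-\eins)^r,\\
\eins\T\rho_n^\dagger\big((t-t_{n+1})^r\big)
&=h_n^r\,\eins\T\big(A\T(\cc-\eins)^r+rK(\cc-\eins)^{r-1}\big)
 -h_{n+1}^r\,\eins\T A\T\cc^r.
\end{align*}
The four coefficients do not depend on the grid, and by (O3) both lines vanish
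for equal stepsizes. So the lines equal $\alpha(h_n^r-h_{n-1}^r)$ and
$\alpha^\dagger(h_n^r-h_{n+1}^r)$ with constants $\alpha,\alpha^\dagger$. Put
$d_n:=h_n^rv^{(r)}(t_n)/r!$. Together with (O1) we obtain
\[
\eins\T\rho_n(v)=\alpha\,(d_n-d_{n-1}),\qquad
\eins\T\rho_n^\dagger(v)=\alpha^\dagger(d_n-d_{n+1})
\]
for all polynomials $v$ of degree at most $r$. By \eqref{taylor}, these
identities hold for $v\in C^{r+1}$ up to remainders
$O(h_n^{r+1}\|v^{(r+1)}\|_{[n]})=O(h_n\delta_2(v))$. Upon summation the
remainders add up to $O(T\delta_2(v))$, and the differences collapse to two
terms $d_n=O(\delta_2(v))$.
\qed

\section{Boundedness of the discrete integral operator}\label{sec:stab}
We need one stability assumption, and it concerns the forward method only.
\begin{itemize}
\item[(S)] There are a norm $\|\cdot\|_\ast$ on $\R^s$ and $\gamma\in(0,1]$ such
that $\|A^{-1}B(\sigma)x\|_\ast\le\gamma\|x\|_\ast$ for all
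$\sigma\in[\underline\sigma,\bar\sigma]$ and all $x$ with $\eins\T Ax=0$.
\end{itemize}
Theorem~6.1 of \cite{LS} assumes that $A^{-1}B(\sigma)$ has norm one on the
whole space, which gives $\gamma=1$. Lemma~6.1 there also relies on the damping
bound \cite[(62)]{LS}. It says that $A^{-1}B(\sigma)-\eins\eins\T A$ has norm at
most $\tilde\gamma<1$ and gives $\gamma=\tilde\gamma$. We count the interval,
the norm and $\gamma$ among the data of the triplet.
\par
Let $L$ be the block bidiagonal matrix with diagonal blocks $A_0,\ldots,A_N$
and subdiagonal blocks $-B_1,\ldots,-B_N$. Its inverse is lower block
triangular and acts as a discrete integration.
\begin{lemma}\label{Linv}
Let (O1) and (S) hold. Then, for $0\le k\le n\le N$,
\[
(L^{-1})_{nk}=\eins\eins\T+R_{nk},\qquad R_{nk}=O(\gamma^{n-k}),
\]
with a constant depending on the triplet only.
\end{lemma}
{\bf Proof:}
Since $A_n\eins=B_n\eins$ for $n\ge1$, forward substitution gives
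\[
R_{kk}=A_k^{-1}-\eins\eins\T,\qquad R_{nk}=A_n^{-1}B_nR_{n-1,k},\quad n>k.
\]
For $k=N$ there is nothing more to show. For $k<N$ we have
$\eins\T A_k=\eins\T A$ and $\eins\T A\eins=1$, hence $\eins\T AR_{kk}=0$. The
columns of $R_{kk}$ thus lie in the hyperplane from (S), which is invariant
under $A^{-1}B(\sigma)$ by \eqref{pre}. So each step with $n<N$ multiplies their
norms by at most $\gamma$, and the step $n=N$ contributes one bounded factor.
\qed
\par
Combining both lemmas bounds the effect of the grid vectors
$\rho(v)=(\rho_n(v))_{n=0}^N$ and $\rho^\dagger(v)=(\rho_n^\dagger(v))_{n=0}^N$.
\begin{corol}\label{Clin}
Let (O1) and (S) hold. Then
$\|L^{-1}\rho(v)\|+\|L\mT\rho^\dagger(v)\|=O(\delta(v))$, where
\par\noindent
a) $\delta=\delta_1$ if $v\in C^r[0,T^\ast]$,
\par\noindent
b) $\delta=\delta_2$ if $v\in C^{r+1}[0,T^\ast]$, $\gamma<1$ and (O3) holds.
\end{corol}
{\bf Proof:}
By Lemma~\ref{Linv} and transposition, the $n$-th blocks of the two vectors are
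\[
\eins\sum_{k\le n}\eins\T\rho_k+\sum_{k\le n}R_{nk}\rho_k,\qquad
\eins\sum_{k\ge n}\eins\T\rho_k^\dagger+\sum_{k\ge n}R_{kn}\T\rho_k^\dagger.
\]
In case a) every term is $O(h_k\delta_1(v))$ by \eqref{loc}, and $\sum_kh_k=T$.
In case b) the first sum in each expression is bounded by Lemma~\ref{Ltele}. The
terms of the second are $O(\gamma^{|n-k|}\delta_2(v))$ and are summed by the
geometric series.
\qed

\section{Convergence}\label{sec:conv}
We write $Z=(Y,P)$ for the numerical solution and $\zz=(\yy,\pp)$ for the stage
values of the exact one. Pairs carry the maximum of the two norms. As in
\cite{LS}, Lipschitz bounds are required where the scheme evaluates the data.
\begin{itemize}
\item[(L)] The gradient of $C$ has Lipschitz constant $\Gamma$. On balls of some
fixed radius, $g$ has Lipschitz constant $\Lambda$ around $(y(t),p(t))$, and
$\phi$ has Lipschitz constant $\Lambda^\dagger$ around $(y(t),\kappa p(t))$. Here
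$t\in[0,T^\ast]$, and $\kappa$ runs through the sums of the nonzero columns of
$K_0,K,K_N$.
\end{itemize}
For $\kappa\ne0$, which covers all triplets in \cite{LS}, it suffices to know a
Lipschitz constant of $\phi$ around $(y,p)$. By \eqref{hom} it carries over to
$(y,\kappa p)$ with the factor $\max\{1,|\kappa|\}$. Zero columns do not
contribute to $\Phi$. Finally, let
\[
\delta_K:=\max\big\{h_n^r\|p^{(r-1)}\|_{[n]}:\ n\in\{0,N\},\
K_n\mbox{ is not diagonal}\big\},
\]
with $\delta_K:=0$ if both $K_0$ and $K_N$ are diagonal.
\begin{theorem}\label{TKonv}
Let the Peer triplet satisfy (O1), (O2) with $r\ge2$, and (S). There is a
constant $\zeta$, depending on the triplet only, with the following property.
Let $y,p\in C^r[0,T^\ast]$ solve \eqref{RWP} and let (L) hold with
\begin{align}\label{small}
\zeta\,T\big((1+\Gamma)\Lambda+\Lambda^\dagger\big)\le\frac12.
\end{align}
Then there are $\varepsilon,H_0,\mu>0$ such that, on every admissible grid with
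$H\le H_0$, the equations \eqref{dY}, \eqref{dP} have exactly one solution with
$\|Z-\zz\|\le\varepsilon$, and the following estimates hold.
\par\noindent
a) The error has order $r-1$,
\begin{align}\label{Fea}
\|Z-\zz\|\le\mu\big(\delta_1(y)+\delta_1(p)+\delta_K\big).
\end{align}
b) If also $y,p\in C^{r+1}[0,T^\ast]$, $\gamma<1$ and (O3) holds, it has order
$r$,
\begin{align}\label{Feb}
\|Z-\zz\|\le\mu\big(\delta_2(y)+\delta_2(p)+\delta_K\big).
\end{align}
\end{theorem}
{\bf Proof:}
Let $\delta=\delta_1$ in case a) and $\delta=\delta_2$ in case b). We identify
elements of $\R^m$ with constant grid vectors. By \eqref{pre}, constants solve
both recursions when $G=\Phi=0$. Hence the solutions of \eqref{dY}, \eqref{dP}
are the fixed points of the Picard map $\Psi:(Y,P)\mapsto(\hat Y,\hat P)$,
\begin{align*}
\hat Y&:=y_0+L^{-1}\big(h_nK_nG(Y_n,P_n)\big)_{n=0}^N,\\
\hat P&:=\nabla_yC(w\T\hat Y_N)\T-L\mT\big(h_n\Phi(Y_n,K_n\T P_n)\big)_{n=0}^N.
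\end{align*}
\par
We first show that $\Psi$ contracts on the ball $\|Z-\zz\|\le\varepsilon$. Since
$(K_n\T-D_n)\eins=0$, we have there
$K_n\T P_n-D_n\pp_n=O(\varepsilon+h_n\|p'\|_{[n]})$. So (L) applies to all
arguments of $g$ and $\phi$ if $\varepsilon$ and $H_0$ are small. The entries of
$L^{-1}$, and hence those of $L\mT$, are bounded by Lemma~\ref{Linv}, and
$\sum_nh_n=T$. For two points of the ball with difference $\Delta Z$ it follows
that
\[
\|\Delta\hat Y\|\le\zeta_0T\Lambda\|\Delta Z\|,\qquad
\|\Delta\hat P\|\le\Gamma\|w\|_1\|\Delta\hat Y\|
+\zeta_0T\Lambda^\dagger\|\Delta Z\|,
\]
where $\zeta_0$ depends on the triplet only. With
$\zeta:=\zeta_0\max\{1,\|w\|_1\}$, condition \eqref{small} shows that $\Psi$ has
Lipschitz constant $\frac12$.
\par
Next we estimate the defect of the exact solution. Let
$(\hat\yy,\hat\pp)=\Psi(\zz)$. By \eqref{pre}, the definitions \eqref{res} may be
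written as
\[
L(\yy-y_0)=(h_nK_n\yy_n')_{n=0}^N+\rho(y),\qquad
L\T\big(\pp-p(T)\big)=-(h_nK_n\T\pp_n')_{n=0}^N+\rho^\dagger(p).
\]
Since $G(\yy_n,\pp_n)=\yy_n'$, this gives
\[
\hat\yy-\yy=-L^{-1}\rho(y),\qquad
\hat\pp-\pp=\big(\nabla_yC(w\T\hat\yy_N)-\nabla_yC(y(T))\big)\T
-L\mT\big(\rho^\dagger(p)+\eta\big),
\]
where $\eta_n:=h_n\big(\Phi(\yy_n,K_n\T\pp_n)-K_n\T\pp_n'\big)$. By \eqref{hom}
we have $\Phi(\yy_n,D_n\pp_n)=D_n\pp_n'$, so
\begin{align}\label{eta}
\eta_n=h_n\big(\Phi(\yy_n,K_n\T\pp_n)-\Phi(\yy_n,D_n\pp_n)\big)
-h_n(K_n\T-D_n)\pp_n'.
\end{align}
This vanishes if $K_n$ is diagonal. In the remaining steps, of which there are
at most two, we apply (O2) and \eqref{taylor} with $k=r-1$ to $p$ and $p'$ and
get
\[
\eta_n=O\big(\Lambda^\dagger h_n^r\|p^{(r-1)}\|_{[n]}
+h_n^r\|p^{(r)}\|_{[n]}\big).
\]
Hence $L\mT\eta=O(\delta_K+\delta(p))$. Corollary~\ref{Clin} bounds
$L^{-1}\rho(y)$ and $L\mT\rho^\dagger(p)$. The difference of the gradients is at
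most $\Gamma\|w\T(\hat\yy_N-\yy_N)\|+\Gamma\|w\T\yy_N-y(T)\|$, which is
$O(\delta(y))$ by the corollary and \eqref{loc}. Altogether, with some constant
$\mu$,
\[
\|\Psi(\zz)-\zz\|\le\frac\mu2\big(\delta(y)+\delta(p)+\delta_K\big).
\]
Since $r\ge2$, this is at most $\varepsilon/2$ for small $H_0$. Then $\Psi$ maps
the ball into itself, and Banach's theorem provides a unique fixed point $Z$ in
it, with $\|Z-\zz\|\le2\|\Psi(\zz)-\zz\|$.
\qed
\begin{remark}
a) Part b) contains no smoothness condition on the grid. In particular, the
triplets \texttt{AP4o33vs}, \texttt{AP4o43vs} and \texttt{AP4o33va}, designed in
\cite{LS} for smooth grids, have order three under the assumptions of the
theorem for arbitrary sequences of ratios from any interval on which (S) holds
with $\gamma<1$. For \texttt{AP4o43vs}, such an interval is $[0.47,1.79]$
according to \cite[Section~5.3]{LS}. This agrees with the experiments on
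alternating grids in \cite[Section~7.1.1]{LS}.
\par\noindent
b) The objective function need not be a polynomial, and the restrictions
$r\le3$ and $r=s-1$ are not used.
\par\noindent
c) We have kept (O3) as a hypothesis, as \cite[Lemma~6.1]{LS} does. In fact it
follows from (O1). For $r=s-1$ this is contained in \cite[Lemma~5.1]{LS}, and
Appendix~\ref{SApp} has a direct proof.
\end{remark}

\section{Comparison with the original statement}\label{sec:comp}
This chapter is not part of the proof. We have already seen that the order and
stability assumptions of \cite[Theorem~6.1, Lemma~6.1]{LS} imply those of parts
a) and b) of Theorem~\ref{TKonv}. The weighted norms used there are equivalent
to ours, uniformly in the grid. The objective function there has degree at most
two, so $\Gamma=\|\nabla_{yy}C\|$. The bounds
$\Lambda_y,\Lambda_p,\Lambda_y^\dagger,\Lambda_p^\dagger$ for the partial
derivatives of $g$ and $\phi$ give (L) with $\Lambda=\Lambda_y+\Lambda_p$ and
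$\Lambda^\dagger=\bar\kappa(\Lambda_y^\dagger+\Lambda_p^\dagger)$, where
$\bar\kappa$ is the largest of the factors $\max\{1,|\kappa|\}$. Two differences
remain.

\subsection{The smallness condition}
The condition printed in \cite{LS} is
\begin{align}\label{printed}
(\zeta_y\Lambda_y+\zeta_p\Lambda_p)T\le\frac12,\qquad
\Big(\zeta_y^\dagger\Lambda_y^\dagger+\zeta_p^\dagger\Lambda_p^\dagger
+\frac s2\Gamma\Big)T\le\frac12,
\end{align}
with some constants depending on the triplet. The estimate in the proof there
produces the term $\frac s2\Gamma$ without the factor $T$. If this term is moved
out of the bracket accordingly, then $\Gamma\le1$, and the choice
$\zeta_y=\zeta_p=4\zeta$, $\zeta_y^\dagger=\zeta_p^\dagger=2\bar\kappa\zeta$
gives \eqref{small} for every $T$.
\par
The printed form implies $\Gamma\le1/(sT)$. So it gives \eqref{small} with the
same constants if $T\ge1/s$, and for smaller $T$ with
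$\zeta_y=\zeta_p=2\zeta(1+1/(sT))$. The following example shows that no
constants in \eqref{printed} can work for all $T>0$, whatever the triplet.
\par
Let $\psi$ be smooth with $\int_0^T\psi\,dt=0$ and $|\psi'|,|\psi''|\le1$ near
$[0,T^\ast]$. With $U_{ad}=\R$ consider
\begin{align*}
\mbox{minimize }\ &y_2(T)-\frac{y_1(T)^2}{4sT}\\
\mbox{subject to }\ &y_1'=u+\psi(y_3),\quad y_2'=\frac{u^2}{4s},\quad y_3'=1,
\quad y(0)=0.
\end{align*}
By the Cauchy--Schwarz inequality $u=0$ is optimal. Its adjoint is
$p=(0,1,0)\T$, and $u(y,p)=-2sp_1/p_2$. The four derivative bounds may be chosen
independently of $T$, and $\frac s2\Gamma T=\frac14$ in the maximum norm. Hence
\eqref{printed} holds for any given constants if $T$ is small.
\par
Suppose that a discrete solution exists, and let $\theta$ be the first component
of $w\T Y_N$. The first two components of $\phi$ vanish, so those of $P_{ni}$ are
the constants $-\theta/(2sT)$ and $1$. Thus all discrete controls equal
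$\theta/T$. The third state component is exact by (O1). Multiplying \eqref{dY}
by $\eins\T$ and summing gives $w\T Y_N=\sum_nh_n\eins\T K_nG(Y_n,P_n)$. In terms
of the quadrature rule $I_h(v):=\sum_nh_n\eins\T K_n\vv_n$, the third component
of this equation is $T=I_h(1)$, and the first is $\theta=\theta+I_h(\psi)$. So
there is no discrete solution if $I_h(\psi)\ne0$.
\par
Now take any sequence of admissible grids with $H\to0$. For each grid,
$I_h(e^{\omega t})-\int_0^Te^{\omega t}dt$ is an entire function of $\omega$. It
is not identically zero, since no quadrature rule is exact for all polynomials.
Choose a real $\omega$ outside the countably many zeros of these functions, and
let $\psi$ be a small nonzero multiple of
$e^{\omega t}-\frac1T\int_0^Te^{\omega\tau}d\tau$. Then the discrete problem has
no solution on any grid of the sequence.

\subsection{Non-diagonal boundary methods}
The estimates in \cite{LS} are \eqref{Fea} and \eqref{Feb} without $\delta_K$.
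This term is zero for diagonal $K_0,K_N$, and it is always of order $H^r$. It
can be absorbed into $\mu$, which then depends on the solution, unless $y^{(r)}$
and $p^{(r)}$ vanish simultaneously at $t=0$ or at $t=T$. Indeed, otherwise
$\|y^{(r)}\|_{[n]}+\|p^{(r)}\|_{[n]}$ is bounded away from zero for $n=0,N$.
\par
In general the term cannot be dropped. Let $r=3$, $U_{ad}=\{0\}$, $C(y)=y_2$ and
\[
y_1'=1,\quad y_2'=-2y_2/y_1,\quad y(0)=(1,0)\T.
\]
Then $y=(1+t,0)\T$ and $p=\big(0,(1+t)^2/(1+T)^2\big)\T$, and the smallness
conditions hold for small $T$. Since $y'''=p'''=0$, an estimate without
$\delta_K$ would force $Z=\zz$. By \eqref{dP} and $\rho_0^\dagger(p)=0$ this
means $\eta_0=0$. However, by \eqref{eta} and (O2) the second component of stage
$i$ of $\eta_0$ is
\[
\frac{2h_0^3}{(1+t_{0i})(1+T)^2}\,\big((K_0\T-D_0)\cc^2\big)_i.
\]
For \texttt{AP4o33va}, the coefficients in \cite[Appendix~A4]{LS} give
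$\big((K_0\T-D_0)\cc^2\big)_1\doteq0.41\ne0$.

\section{Summary}\label{sec:sum}
We have derived the convergence and super-convergence estimates for
variable-stepsize Peer triplets from a telescoping sum, an entrywise estimate
for one inverse matrix and a single Picard iteration. Under the smallness
condition \eqref{small} and for smooth solutions, a triplet of local order $r$
which is zero-stable in the sense of (S) converges with order $r-1$. With strict
damping it converges with order $r$ on all admissible grids, smooth or not. Up
to the two corrections in Chapter~\ref{sec:comp}, this contains Theorem~6.1 and
both parts of Lemma~6.1 of \cite{LS}. Like those results, it uses classical
Lipschitz constants and gives no bounds that are uniform in the stiffness.

\begin{appendix}
\section{Redundancy of the super-convergence condition}\label{SApp}
The following lemma is not used in the proof of Theorem~\ref{TKonv}. Its first
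step is the scaling argument of \cite[Lemma~3.1]{LS}, and the quadrature
property in its second step was noted in \cite[Remark~3.1]{LS}.
\begin{lemma}
Condition (O1) with $r\ge2$ implies (O3).
\end{lemma}
{\bf Proof:}
For $0\le i,j<r$, condition (O1) in the inner steps gives
\[
B(\sigma)(\cc-\eins)^j=\sigma^j\big(A\cc^j-jK\cc^{j-1}\big),\qquad
\sigma^iB(\sigma)\T\cc^i=A\T(\cc-\eins)^i+iK(\cc-\eins)^{i-1}.
\]
So $b(\sigma):=(\cc^i)\T B(\sigma)(\cc-\eins)^j$ equals both $\sigma^jb(1)$ and
$\sigma^{-i}b(1)$. Hence $b(1)=0$ unless $i=j=0$, in which case
$b(1)=\eins\T A\eins=1$. On a uniform grid with stepsize $h$ this says that
\begin{align}\label{bil}
{\bf x}_n\T B(1)\vv_{n-1}=x(t_n)v(t_n),\quad 1\le n\le N,
\end{align}
for scalar polynomials $x,v$ of degree less than $r$. Take $x=t$, $v=t^{r-1}$
and $q=xv=t^r$, and put $e(t):=q(t+h)-q(t)$. Since $K$ is diagonal, \eqref{bil}
yields for $1\le n<N$
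\[
0={\bf x}_n\T\rho_n(v)-\vv_n\T\rho_n^\dagger(x)
=e(t_n)-h\,\eins\T K{\bf q}_n'.
\]
With \eqref{pre} it follows that
\[
\eins\T\rho_n(q)=\eins\T B(1){\bf e}_{n-1}-e(t_n),\qquad
\eins\T\rho_n^\dagger(q)=e(t_n)-{\bf e}_n\T B(1)\eins.
\]
Both expressions vanish by \eqref{bil}, because $\deg e<r$. Together with (O1)
this is (O3).
\qed
\end{appendix}

\end{document}
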